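# On Image Segmentation With Noisy Labels of Random Volume: Sharp Thresholds and Volume Bounds for the Optimal Solutions to Expected Dice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the segmentations that maximize the expected Dice score against a noisy label with an arbitrary distribution. For labels of constant volume, a theorem of Nordström, Hult, Söderberg and Löfman says that the maximizers threshold the marginal probabilities at half the optimal score, and that their volume is at least the square of the label volume. We remove the constant volume assumption and obtain sharp replacements for both statements. Our main findings are: (i) every maximizer lies between two explicit level sets of the marginal function, and both levels are best possible for every optimal score and every spread of the label volume, (ii) the attainable pairs of optimal volume and optimal score can be determined exactly for every distribution of the label volume and (iii) the ordering of the solutions to Accuracy and Dice survives up to an explicit critical spread, and can fail beyond it.

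## 1 Introduction

Medical segmentation methods are commonly evaluated by computing Dice against each available annotation and averaging the scores. Since annotators disagree, the best a method can do on a given image is to maximize the *expected* Dice score against a random label. The maximizers show which biases the metric rewards.

Nordström et al. [1] analyzed a related quantity, the Dice score against the marginal function $m$ of the label. Their Theorems 2 and 5 say that, if $d$ is the optimal score, the maximizers are the segmentations $s$ with

$$I\{m>d/2\}\le s\le I\{m\ge d/2\},\qquad\text{and they satisfy}\qquad \|m\|_1^2\le\|s\|_1\le1. \tag{1}$$

The volume bounds are sharp. The two versions of Dice agree when the volume of the label is constant. However, annotators also disagree about the size of a structure, and the constant volume assumption is listed as a limitation in the follow-up work [3].

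In this work we determine what replaces (1) for an arbitrary label distribution. No independence or locality is assumed.

**Contributions:** We prove (i) sharp closed-form thresholds for the maximizers, (ii) an exact description of the attainable optimal volumes given the law of the label volume, or given its mean and a variance bound, and (iii) a sharp condition under which the solutions to Accuracy are contained in those to Dice. Both parts of (1) are recovered as the constant volume case. We also show that the optimal volumes, which form an interval in [1], can form an essentially arbitrary compact set once the label volume is random.

## 2 Related work

The closest work is [1]. Its characterization and volume bounds were extended to soft predictions in [2] and used for threshold selection in [3], in both cases for Dice against the marginal function. Bertels et al. [4] showed that expected soft-Dice can be volume biased. Lux et al. [5] derived a first-order balance condition for compound losses and evaluated it at the mean label volume. Our starting point, Lemma 1, contains a first-order condition of the same kind.

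A second line of work concerns the $\mathrm F_1$-measure. The threshold $d/2$ goes back to [6, 7]. For independent labels, the expected score is maximized by ranking the marginals [8, 9]. For dependent labels, Dembczyński et al. [10] and Waegeman et al. [11] compute a maximizer by solving a linear problem for each candidate volume. This requires joint information about the label, and ranking the marginals can fail [11]. Wang and Dai [12] recently gave a fast approximation under local dependence. These works concern computation and regret. To our knowledge, sharp marginal thresholds and sharp volume bounds for general label distributions have not been given before.

## 3 Preliminaries

We largely keep the notation of [1]. Let $\Omega=[0,1]^n$ with Lebesgue measure $\lambda$. Let $\mathcal S$ and $\mathcal M$ be the measurable functions from $\Omega$ to $\{0,1\}$ and to $[0,1]$. Relations between such functions hold $\lambda$-a.e., and $I$ denotes an indicator.

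A *label* is a jointly measurable random function $L$ with values in $\mathcal M$. It is *binary* if its values lie in $\mathcal S$. We write
$$m(\omega)\doteq\mathbb E[L(\omega)],\qquad V\doteq\|L\|_1,\qquad \mu\doteq\mathbb E[V]=\|m\|_1,$$
and assume $\mu>0$.

**Definition 1.** Expected Dice is given by
$$\mathrm{ED}_L(c)\doteq\mathbb E[\mathrm D_L(c)],\qquad \mathrm D_L(c)\doteq\frac{2\int_\Omega cL\,d\lambda}{\|c\|_1+V},\qquad c\in\mathcal M,$$
with $0/0=0$. Its supremum over $\mathcal M$ is $d_L$, and the set of volumes of its maximizers is $\mathcal V_L$.

The convention $0/0=1$ changes only the score of the empty segmentation. Under that convention, our bounds hold for every non-empty maximizer.

**Definition 2.** For $R\in[1,\infty)$, a label has *spread at most* $R$ if $a\le V\le Ra$ almost surely for some $a>0$. Every label has spread at most $\infty$. We put $r\doteq(R-1)/(R+1)$, with $r=1$ for $R=\infty$.

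The deterministic label $L=m$ has spread $1$, and it gives exactly the problems studied in [1, 2].

Expected Accuracy is $\int_\Omega [sm+(1-s)(1-m)]\,d\lambda$. Its maximizers are the $s$ with $I\{m>1/2\}\le s\le I\{m\ge1/2\}$.

## 4 Main results

We begin with existence and a first-order condition. The lemma also shows that hard and soft segmentations have the same optimal score and the same optimal volumes.

**Lemma 1.** *The set $\mathcal V_L$ is a non-empty compact subset of $(0,1]$, and each of its elements is the volume of a maximizer in $\mathcal S$. If $c$ is a maximizer with volume $v$, then*
$$I\{G>0\}\le c\le I\{G\ge0\},\qquad G(\omega)\doteq\mathbb E\Big[\Big(L(\omega)-\frac{\mathrm D_L(c)}2\Big)\frac{v}{v+V}\Big].$$

The function $G$ depends on the joint law of the label and on the unknown maximizer. Theorem 1 replaces it with the marginal function. For $d\in(0,1]$ and $\rho\in[0,\infty)$, let
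$$\tau_\rho(d)\doteq\begin{cases}\dfrac{2+\rho d-\sqrt{(2-\rho d)^2+4(\rho-1)d^2}}{4},& d\le\dfrac4{\rho+5},\\[3mm] 1-\dfrac{2(2-d)}{\rho+3},& d\ge\dfrac4{\rho+5},\end{cases}$$
and let $\tau_\infty\doteq1$. Define
$$\theta_+(R,d)\doteq\min\Big\{\tau_R(d),\frac{1+r(1-d)}2\Big\},\qquad \theta_-(R,d)\doteq\max\Big\{\tau_{1/R}(d),\frac{1-(2+r)(1-d)}2\Big\}.$$

**Theorem 1.** *Let $L$ have spread at most $R\in[1,\infty]$, and let $d=d_L$. Every maximizer $c$ of $\mathrm{ED}_L$ satisfies*
$$I\{m>\theta_+(R,d)\}\le c\le I\{m\ge\theta_-(R,d)\}. \tag{2}$$
*Both thresholds are sharp for every $R\in[1,\infty]$ and $d\in(0,1)$. That is, for any $\varepsilon>0$ there are binary labels $L_\pm$ with spread at most $R$, optimal score $d$, marginal functions $m_\pm$ and unique maximizers $s_\pm$, such that*
$$\lambda\{s_+=0,\ m_+>\theta_+-\varepsilon\}>0,\qquad \lambda\{s_-=1,\ m_-<\theta_-+\varepsilon\}>0.$$

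For $R=1$ both thresholds equal $d/2$. Changing $c$ on $\{m=d/2\}$ then preserves the score, so we recover the characterization in (1). For $R=\infty$, that is, with no assumption on the label,
$$\theta_+=1-\frac d2,\qquad \theta_-=\begin{cases}(1-\sqrt{1-d^2})/2,& d\le4/5,\\ 3d/2-1,& d\ge4/5.\end{cases}$$

All proofs are in the Supplementary Document. For Theorem 1, we reduce the question at one site to an extremal problem for three real random variables, which we solve exactly. We then turn its solutions into labels for which the first-order condition identifies the global maximizer.

Theorem 2 generalizes the volume bounds in (1).

**Theorem 2.** *Let $\nu\neq\delta_0$ be a probability law on $[0,1]$ and let $v\in(0,1]$. There is a label with $V\sim\nu$, $v\in\mathcal V_L$ and $d_L=d$ if and only if*
$$\int\frac{2x}{1+x}\,\nu(dx)\ \le\ d\ \le\ \int\frac{2\min\{v,x\}}{v+x}\,\nu(dx). \tag{3}$$
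*The label can be taken binary.*

For $\nu=\delta_\mu$, the interval in (3) is non-empty exactly when $v\ge\mu^2$, which recovers the sharp bounds of [1]. Necessity of (3) is immediate. For sufficiency, we place small labels as far as possible inside the candidate and spread large labels uniformly. A single-crossing argument then rules out every competitor.

Often only the mean and variance of the volume are known. For $\mu\in(0,1)$, $\sigma\ge0$ and $v\in[0,\mu)$, let
$$b_v\doteq\min\Big\{1,\ \mu+\frac{\sigma^2}{\mu-v}\Big\},\qquad \Gamma(v)\doteq\frac{\mu-v}{1-v}\Big(\frac{1+v}{v+b_v}+\frac2{1+b_v}\Big).$$

**Theorem 3.** *The function $\Gamma$ is continuous and decreases strictly to $0$. Let $\underline v\doteq\min\{v\in[0,\mu):\Gamma(v)\le1\}$. The union of $\mathcal V_L$ over all labels, or all binary labels, with $\mathbb E[V]=\mu$ and $\mathrm{Var}[V]\le\sigma^2$ is $[\underline v,1]\setminus\{0\}$. In particular:*

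1. *$\underline v=\mu^2$ if $\sigma=0$;*
2. *$\underline v=\max\{2\mu-1,0\}$ if the variance is unrestricted;*
3. *$\underline v=0$ if $\mu<1/2$ and $\sigma^2\ge2\mu^3/(1-2\mu)$.*

The proof combines Theorem 2 with a two-point moment bound of the classical type used for reciprocal moments [13].

Theorem 3 of [1] states that a solution to Accuracy is never larger than a solution to Dice. We next determine how much variation in volume this ordering tolerates. Let
$$R_*(d)\doteq\begin{cases}1+1/d,&0<d\le1/2,\\ 5-4d,&1/2\le d<1.\end{cases}$$

**Theorem 4.** *Let $d\in(0,1)$. If $d_L=d$ and $L$ has spread at most $R<R_*(d)$, then $s\le c$ for every maximizer $s$ of Accuracy and every maximizer $c$ of $\mathrm{ED}_L$.*

*If $R>R_*(d)$, there is a binary label with spread at most $R$ and $d_L=d$ whose unique Dice maximizer has strictly smaller volume than every maximizer of Accuracy.*

The critical value is the spread at which $\tau_R(d)$ crosses $1/2$.

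For constant label volume, $\mathcal V_L$ is an interval [1]. This structure is lost under arbitrarily small variations in volume.

**Theorem 5.** *Let $\nu$ be a law on $[a,b]\subset(0,1)$ that is not a point mass. For every non-empty compact $K\subset(b^2,1]$, there is a binary label with $V\sim\nu$ and $\mathcal V_L=K$.*

The proof starts from a label whose best score is the same over a range of volumes. Randomness of the volume leaves room to add any small smooth perturbation to this score.

Finally, consider a partition of $\Omega$ into finitely many voxels of positive volume. Maximizing over unions of voxels is a constrained problem to which Lemma 1 does not apply. For equal voxels it is the multi-label $\mathrm F_1$ problem of [10, 11]. Our bounds hold there without any discretization error.

**Theorem 6.** *Let $L$ be binary and constant on voxels, with spread at most $R$. Let $s$ maximize $\mathrm{ED}_L$ among unions of voxels, with volume $v$ and score $d$. Then $s$ satisfies (2), and $(v,d)$ satisfies (3) with $\nu$ the law of $V$.*

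## 5 Examples

We illustrate the results with exact calculations.

**Thresholds.** Suppose the optimal score is $0.9$. For constant volume, the threshold is $0.45$. If the label volumes differ by a factor of at most $1.5$, only sites with marginal probability in $[0.40,0.51]$ are left undecided by (2). With no assumption on the label, the band is $[0.35,0.55]$. The critical spread is $R_*=1.4$.

**Volume.** Let $\lambda(A)=0.02$, and let $L$ equal $I_A$ or $1$ with equal probability. This is the construction for Theorem 2 with equality throughout (3), so $I_A$ is optimal. Its volume is $0.02$, although $\mu^2>0.26$. For a structure with $\mu=10^{-3}$, Theorem 3 shows that a coefficient of variation of $4.5\%$ already permits arbitrarily small optimal segmentations.

## 6 Conclusion

We have extended the thresholds and volume bounds of [1] to arbitrary label distributions, with sharp constants. The threshold description is stable: it widens continuously with the spread and remains informative without any assumption. The lower volume bound for small structures and the interval property are much more sensitive to variation in volume.

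**Limitations:** The sharpness statements concern the continuous domain, and the extremal labels are not meant to be anatomically realistic. As in [1], the thresholds involve the optimal score. We treat one foreground class and report no experiments.

# Supplementary Document

## A Proofs

### A.1 Generalities

**Binary labels.** Fix maps $\pi_1,\pi_2:\Omega\to[0,1]$ that are independent and uniform under $\lambda$. For $n\ge2$ take two coordinates, and for $n=1$ use the odd and even binary digits. Write $s_w\doteq I\{\pi_1\le w\}$. If $L$ is a non-increasing function of $\pi_1$, then $s_w$ is optimal among all $c\in\mathcal M$ of volume $w$.

Every label constructed below depends on $\omega$ only through $\pi_1(\omega)$. Given such a label and an independent uniform variable $\zeta$, apply the standard random shift
$$L'(\omega)=I\{(\pi_2(\omega)+\zeta)\bmod1<L(\omega)\}.$$
Then $\|L'\|_1=\|L\|_1$ and $\mathbb E[L'(\omega)\mid L]=L(\omega)$. Thus $L'$ is binary and has the same volume, marginal function and expected Dice functional as $L$. It therefore suffices to construct labels with values in $\mathcal M$.

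**The function $\tau_\rho$.** Throughout, $t=d/2$. For $q\in(0,1]$ put
$$\psi(q)=qy(1-y),\qquad y=\min\{1/2,t/q\},$$
and put $\psi(0)=0$. Thus $\psi(q)=q/4$ for $q\le2t$ and $\psi(q)=t-t^2/q$ for $q\ge2t$, so $0\le\psi'\le1/4$. For $\rho\in[0,\infty)$, the function
$$P_\rho(p)=p-t-(\rho-1)\psi(1-p)$$
is therefore strictly increasing on $[0,1]$, and $P_\rho(0)<0<P_\rho(1)$.

Its zero is $\tau_\rho(d)$. Indeed, $P_\rho(1-2t)=1-d(\rho+5)/4$. If this is non-positive, the zero has $q=1-p\le2t$, which gives $q=4(1-t)/(\rho+3)$. Otherwise $q>2t$ and
$$q^2-(1-\rho t)q-(\rho-1)t^2=0.$$
The product of the roots is at most $t^2$, so $q$ is the larger root. This gives the stated formula.

**The function $h_v$.** For $v\in(0,1)$ and $x\in[0,1]$, let
$$h_v(x)\doteq\frac{\min\{v,x\}}{v+x}-\frac x{1+x}=\frac{1}{(v+x)(1+x)}\begin{cases}(1-v)x,&x\le v,\\ v-x^2,&x\ge v.\end{cases}$$
It is non-negative for $x\le\sqrt v$ and negative for $x>\sqrt v$. It increases on $[0,v]$, since $h_v(x)=(1-v)/(1+v+x+v/x)$ for $0<x\le v$.

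### A.2 Proof of Lemma 1

**Part 1, existence.** The set $\mathcal M$ is weakly sequentially compact in $L^2(\Omega)$. If $c_j\to c$ weakly, then $\mathrm D_L(c_j)\to\mathrm D_L(c)$ when $V>0$, and all these scores vanish when $V=0$. By bounded convergence, $\mathrm{ED}_L$ is weakly sequentially continuous. So is the volume. Hence maximizers exist and $\mathcal V_L$ is compact. Since $\mathrm{ED}_L(1)>0$, we have $0\notin\mathcal V_L$.

As in [10], at a fixed volume $v>0$ the objective is linear:
$$\mathrm{ED}_L(c)=2\int_\Omega c(\omega)\,\mathbb E\Big[\frac{L(\omega)}{v+V}\Big]\lambda(d\omega).$$
Because $\lambda$ has no atoms, this is maximized by the indicator of a set of volume $v$ on which the expectation is largest.

**Part 2, first-order condition.** Let $c'=I\{G>0\}$. For small $\epsilon\ge0$, the denominators in $\mathrm D_L(c+\epsilon(c'-c))$ are at least $v/2$, so we may differentiate under the expectation:
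$$0\ge\partial_\epsilon\mathrm{ED}_L(c+\epsilon(c'-c))\big|_{\epsilon=0+}=\frac2v\int_\Omega(c'-c)G\,d\lambda.$$
The integrand is non-negative, so it vanishes a.e. This proves the claim. ∎

### A.3 Proof of Theorem 1

An *$(R,d)$-triple* is a random vector $(B,U,Y)$ with
$$B\in\{0,1\},\qquad 0\le Y\le\min\{1/2,U,1-U\},\qquad \mathbb E[Y]=t.$$
If $R<\infty$, we also require that $x\doteq(1-U)/U$ lies in $[x_0,Rx_0]$ for some constant $x_0>0$. Write
$$p=\mathbb E[B],\qquad \Phi=\mathbb E[(B-Y)U],\qquad z=1-2Y,\qquad \xi=2U-1.$$
Then $0\le z\le1$ and $\mathbb E[z]=1-d$. The inequality $Y\le U$ means $\xi\ge-z$, and $Y\le1-U$ means $\xi\le z$. Moreover,
$$4\Phi=\mathbb E\big[(1+\xi)\{B(1+z)-(1-B)(1-z)\}\big]. \tag{4}$$

**Part 1, bounds.**

**Lemma 2.** *For an $(R,d)$-triple, (a) $\Phi\le0$ implies $p\le\theta_+$, and (b) $\Phi\ge0$ implies $p\ge\theta_-$. In (b), the hypothesis $Y\le U$ is needed only on $\{B=0\}$.*

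*Proof.* If $p<1$, then $\mathbb E[Y\mid B=0]\le\min\{1/2,t/(1-p)\}$. Jensen's inequality gives
$$\mathbb E[(1-B)Y(1-Y)]\le\psi(1-p), \tag{5}$$
which also holds for $p=1$. We prove the four required inequalities in turn.

*(a), first bound.* We may assume $R<\infty$. Let $W=(1+Rx_0)U$. Then
$$0\le W-1=\frac{Rx_0-x}{1+x}\le(R-1)(1-U)\le(R-1)(1-Y).$$
Since $\mathbb E[(B-Y)W]\le0$,
$$p-t\le\mathbb E[(Y-B)(W-1)]\le(R-1)\psi(1-p).$$
Here we dropped the non-positive contribution of $\{B=1\}$ and used (5). Thus $P_R(p)\le0$, and $p\le\tau_R(d)$.

*(b), first bound.* Let $W=(1+x_0)U$, or $W=U$ if $R=\infty$. Then $0\le1-W\le(1-1/R)(1-U)$. Since $\mathbb E[(B-Y)W]\ge0$, the same argument gives
$$t-p\le\mathbb E[(Y-B)(1-W)]\le(1-1/R)\psi(1-p).$$
Thus $P_{1/R}(p)\ge0$, and $p\ge\tau_{1/R}(d)$.

*(a), second bound.* It suffices to find a constant $\kappa>0$ such that
$$\kappa(1+\xi)(1+z)\ge1-rz,\qquad \kappa(1+\xi)(1-z)\le1+rz. \tag{6}$$
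Indeed, (4) then gives $0\ge4\kappa\Phi\ge2p-1-r(1-d)$.

If $R=\infty$ or $x_0\le1$, then $\xi\ge-r$. In this case $\kappa=1$ works, because $\xi+z\ge0$, $\xi z\ge-rz$ and $(1+\xi)(1-z)\le1-z^2$.

Otherwise $-\xi\in[e,e']$, where
$$e=\frac{x_0-1}{x_0+1}\in(0,1),\qquad e'=\frac{Rx_0-1}{Rx_0+1}=\frac{e+r}{1+re}.$$
Take $\kappa=(1+re)/(1-e^2)$. Since $z\ge-\xi\ge e$,
$$\kappa(1+\xi)(1-z)\le\kappa(1-e)^2\le1+re\le1+rz.$$
For the first inequality in (6), monotonicity in $z$ reduces us to $z=-\xi\in[0,e']$. The concave function $\kappa(1-z^2)-(1-rz)$ is non-negative at $0$. It vanishes at $e'$, where both terms equal $(1-r^2)/(1+re)$. It is therefore non-negative on $[0,e']$.

*(b), second bound.* If $R=\infty$ or $Rx_0\ge1$, put $\xi'=\xi$, so that $\xi'\le r$. Otherwise put
$$\xi'=(1+Rx_0)U-1=\frac{Rx_0-x}{1+x}.$$
Then $0\le\xi'\le\xi$ and $\xi'\le(Rx_0-x)/(Rx_0+x)\le r$.

In both cases, $1+\xi'$ is a constant positive multiple of $1+\xi$, we have $\xi'\le\min\{z,r\}$, and $\xi'\ge-z$ on $\{B=0\}$. Hence
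$$(1+\xi')(1+z)\le1+(2+r)z,$$
and, on $\{B=0\}$,
$$(1+\xi')(1-z)\ge(1-z)^2\ge1-(2+r)z.$$
Now (4) and $\Phi\ge0$ give $0\le2p-1+(2+r)(1-d)$. ∎

To prove (2), let $c$ be a maximizer with volume $v$, and fix $\omega$. Put $U=v/(v+V)$ and $Y=\mathrm D_L(c)/2$. Given $L$, let $B$ be Bernoulli with parameter $L(\omega)$. Since $\int cL\,d\lambda\le\min\{v,V\}$, this is an $(R,d)$-triple, with $p=m(\omega)$ and $\Phi=G(\omega)$. By Lemma 2, $G>0$ on $\{m>\theta_+\}$ and $G<0$ on $\{m<\theta_-\}$. Lemma 1 now gives (2).

**Part 2, extremal triples.**

**Lemma 3.** *For $d\in(0,1)$ and either sign, there is a finitely supported $(R,d)$-triple with $\Phi=0$ and $p=\theta_\pm$.*

*Proof.* By Lemma 2, it suffices to find a triple with $\Phi=0$ whose $p$ equals one of the two expressions defining $\theta_\pm$. Let $\rho=R$ for the upper threshold and $\rho=1/R$ for the lower one.

Suppose first that $\rho<\infty$. With $q=1-p$, consider
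$$(B,U,Y)=\begin{cases}(0,y,y)&\text{with probability }q,\\ (1,u,y')&\text{with probability }p,\end{cases}\qquad u=\frac y{y+\rho(1-y)},\quad y'=\frac{t-qy}p. \tag{7}$$
Then $\mathbb E[Y]=t$, the two values of $x$ have ratio $\rho$, and
$$\Phi=u\,[\,p-t-(\rho-1)qy(1-y)\,]. \tag{8}$$
Choose $p=\tau_\rho(d)$ and $y=\min\{1/2,t/q\}$. Then $y'\ge0$ and $\Phi=0$. We are done unless $y'>\min\{u,1-u\}$.

In that case $y'>0$, so $y=1/2$, $u=(1\mp r)/2$ and $z'\doteq1-2y'<r$. We have $1-d=pz'$, so $z'>0$. By (4), $2pu(1+z')=q$. Therefore
$$1-d=\frac{z'}{1+2u(1+z')}<\frac r{1+\beta},\qquad \beta\doteq2u(1+r).$$
Thus $w\doteq(1-d)/r$ satisfies $w(1+\beta)<1$. The same inequality holds for $\rho=\infty$, where we take $u=0$, $r=1$ and $\beta=0$.

In these remaining cases, use the following law.

| $(B,U,Y)$ | Probability |
|---|---|
| $(1,\ u,\ (1-r)/2)$ | $w$ |
| $(1,\ 1/2,\ 1/2)$ | $(1-w-w\beta)/2$ |
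| $(0,\ 1/2,\ 1/2)$ | $(1-w+w\beta)/2$ |

It is an $(R,d)$-triple, since $\mathbb E[z]=wr=1-d$. By (4), $\Phi=0$. Finally, $2p=1+w(1-\beta)$, where $\beta=1-r^2$ for the upper threshold and $\beta=(1+r)^2$ for the lower one. This gives the second expression in $\theta_\pm$. ∎

**Part 3, from triples to labels.**

**Lemma 4.** *Let $d\in(0,1)$, and take a finitely supported $(R,d)$-triple with $\Phi\ne0$. There is a label with spread at most $R$, optimal score $d$ and a unique maximizer $s$, and a set $T$ of positive measure on which $m=p$ and $s=I\{\Phi>0\}$.*

*If $\Phi<0$, $U>0$ and $\mathbb E[Y/U]>1/2$, one can also arrange that $m>1/2$ on $\{s=1\}$.*

*Proof.* First replace $(U,Y)$ by $((1-\delta)U+\delta/2,\ (1-\delta)Y+\delta t)$ for small $\delta>0$. This preserves $p$, $\mathbb E[Y]$ and the strict inequalities in the hypotheses. For finite $R$, it replaces $x$ by
$$f(x)=\frac{(2-\delta)x+\delta}{\delta x+2-\delta}.$$
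Since $f$ increases and $f(x)/x$ decreases, the condition on $x$ is preserved. We may therefore assume $0<Y<\min\{U,1-U\}$. Equivalently, $k\doteq Y/U$ satisfies $0<k<\min\{1,x\}$.

Let $\iota=I\{\Phi>0\}$ and let $\eta>0$ be small. Use $\pi_1$ to partition $\Omega$ into sets $C$, $T$ and $O$, with $\lambda(C)=\eta(1-\iota\eta)$ and $\lambda(T)=\eta^2$. Define
$$L=\frac{k-\iota\eta B}{1-\iota\eta}\ \text{ on }C,\qquad L=B\ \text{ on }T,\qquad L=o\doteq\frac{\eta\,(x-k-(1-\iota)\eta B)}{\lambda(O)}\ \text{ on }O.$$
For small $\eta$ these values lie in $[0,1]$, and $o=\mathcal O(\eta)$. Also $V=\eta x$, so the spread is at most $R$.

Let $c\in\mathcal M$ have mean value $\alpha$ on $C$, mean value $\beta$ on $T$, and integral $\eta\gamma$ over $O$. Then $\mathrm{ED}_L(c)=2\mathbb E[N/M]$, where
$$N=\alpha(k-\iota\eta B)+\beta\eta B+\gamma o,\qquad M=\alpha(1-\iota\eta)+\beta\eta+\gamma+x.$$
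Since the support is finite, the following estimates are uniform in the outcome and in $\alpha,\beta,\gamma$. First,
$$M^2\,\partial_\alpha(N/M)=k(\gamma+x)+\mathcal O(\eta)(1+\gamma)>0,$$
so every maximizer has $\alpha=1$. At $\alpha=1$,
$$M^2\,\partial_\gamma(N/M)=-k+\mathcal O(\eta)<0,$$
so every maximizer has $\gamma=0$. At $\alpha=1$ and $\gamma=0$,
$$\eta^{-1}\partial_\beta\mathbb E[N/M]=\mathbb E\Big[\frac B{1+x}-\frac k{(1+x)^2}\Big]+\mathcal O(\eta)=\Phi+\mathcal O(\eta),$$
so every maximizer has $\beta=\iota$.

The unique maximizer is therefore $s=I_C+\iota I_T$. At $s$ we have $N/M=k/(1+x)=Y$, so $d_L=d$. Finally, $m=p$ on $T$, and $m=\mathbb E[Y/U]$ on $C$ when $\iota=0$. ∎

**Part 4, sharpness.** Take a triple from Lemma 3 and an independent Bernoulli variable $J$ with parameter $1-\delta$, where $0<\delta<\min\{\varepsilon,1\}$.

For the upper threshold, replace $B$ by $JB$. The new value of $\Phi$ is
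$$-\delta\,\mathbb E[BU]=-\delta\,\mathbb E[YU]<0.$$
For the lower threshold, replace $B$ by $1-J(1-B)$. The new value is
$$\delta\,\mathbb E[(1-B)U]=\delta\,\mathbb E[(1-Y)U]>0.$$
Both inequalities are strict because $U\ge Y$, $Y\le1/2$ and $\mathbb E[Y]>0$. In each case $p$ changes by at most $\delta$, and Lemma 4 gives the required label. ∎

### A.4 Proof of Theorem 2

**Part 1, necessity.** The left side of (3) is $\mathrm{ED}_L(1)$. The right side bounds the score of every $c$ with volume $v$, because $\int cL\,d\lambda\le\min\{v,V\}$.

**Part 2, construction.** If $v=1$, take $L(\omega)=V$ for all $\omega$. The score at volume $w$ is $\mathbb E[2wV/(w+V)]$, which increases in $w$. This proves the claim in that case.

Let $v<1$. Write $V=Q(Z)$, where $Q$ is the quantile function of $\nu$ and $Z$ is uniform on $(0,1)$. For $\kappa\in[0,1]$, let
$$X=\begin{cases}\min\{v,V\},&Z\le\kappa,\\ vV,&Z>\kappa.\end{cases}$$
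The quantity $\mathbb E[2X/(v+V)]$ is continuous in $\kappa$. At $\kappa=0$ it is at most the left side of (3), and at $\kappa=1$ it equals the right side. Choose $\kappa$ so that it equals $d$, and put
$$L=\frac Xv\,s_v+\frac{V-X}{1-v}\,(1-s_v).$$
Since $vV\le X\le\min\{v,V\}$, this label takes values in $[0,1]$ and is non-increasing in $\pi_1$. Its volume is $V$, and $\mathrm{ED}_L(s_v)=d$.

**Part 3, optimality.** It suffices to compare $s_v$ with each $s_w$. For $0<w\le v$, the score $\mathrm D_L(s_w)=2(X/v)\,w/(w+V)$ is non-decreasing in $w$.

For $w\in[v,1]$, both the numerator and the denominator of $\mathrm D_L(s_w)$ are affine in $w$. This gives
$$\mathrm D_L(s_v)-\mathrm D_L(s_w)=\frac{w-v}{1-v}\,g\,\Delta,\qquad g=\frac{1+V}{w+V},\quad \Delta=\mathrm D_L(s_v)-\mathrm D_L(1).$$
On $\{Z\le\kappa\}$ we have $\Delta=2h_v(V)$, and on $\{Z>\kappa\}$ we have $\Delta\le0$. Thus $\Delta\ge0$ on an initial interval of values of $Z$, and $\Delta\le0$ afterwards.

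The weight $g$ is positive, bounded and non-increasing in $Z$. Hence there is a constant $g_0\ge0$ with $(g-g_0)\Delta\ge0$. By the left inequality in (3),
$$\mathbb E[g\Delta]\ge g_0\,\mathbb E[\Delta]\ge0.$$
So $s_v$ is a maximizer. ∎

### A.5 Proof of Theorem 3

**Part 1, monotonicity.** The function $b_v$ is continuous and non-decreasing, with values in $[\mu,1]$. The second factor of $\Gamma$ is non-increasing in $b_v$, and also in $v$ when $b_v\le1$ is fixed. The first factor decreases strictly to $0$. This proves the first assertion.

**Part 2, bound.** By Theorem 2, every $v\ge\mu$ is attained with constant label volume. For $0<v<\mu$, the volume $v$ is attainable exactly when $\mathbb E[h_v(V)]\ge0$ for some admissible law of $V$.

For $x\ge v$,
$$h_v(x)=h_v(v)-(x-v)\gamma(x),\qquad \gamma(x)=\frac1{2(v+x)}+\frac1{(1+v)(1+x)}.$$
The function $\gamma$ is positive, convex and decreasing. For $x\le v$ we have $h_v(x)\le h_v(v)$.

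Put $N=\max\{V-v,0\}$. Then $\mathbb E[N]\ge\mu-v$, $\mathbb E[N^2]\le\sigma^2+(\mu-v)^2$ and $N\le1-v$. Hence $v+\mathbb E[N^2]/\mathbb E[N]\le b_v$. Jensen's inequality, applied to the probability measure with density $N/\mathbb E[N]$, gives
$$\mathbb E[N\gamma(v+N)]\ge\mathbb E[N]\,\gamma\Big(v+\frac{\mathbb E[N^2]}{\mathbb E[N]}\Big)\ge(\mu-v)\gamma(b_v).$$
Consequently,
$$\mathbb E[h_v(V)]\le h_v(v)-(\mu-v)\gamma(b_v)=\frac{1-v}{2(1+v)}\,(1-\Gamma(v)).$$

**Part 3, sharpness.** Equality holds for the law on $\{v,b_v\}$ with mean $\mu$. Its variance is $(\mu-v)(b_v-\mu)\le\sigma^2$. Thus $v$ is attainable exactly when $\Gamma(v)\le1$.

It remains to check the three special cases. If $\sigma=0$, then $b_v=\mu$ and $\Gamma(\mu^2)=1$. Unrestricted variance corresponds to $\sigma^2=\mu(1-\mu)$, for which $b_v=1$ and $\Gamma(v)=2(\mu-v)/(1-v)$. In the third case, either $b_0=1$ and $\Gamma(0)=2\mu<1$, or $b_0\ge\mu/(1-2\mu)$ and $\Gamma(0)\le(1-2\mu)+2\mu=1$. ∎

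### A.6 Proof of Theorem 4

**Part 1, ordering.** Let $y_0=\min\{1/2,d\}$. Then
$$2P_R(1/2)=1-d-(R-1)y_0(1-y_0),$$
which is positive exactly when $R<R_*(d)$. In that case $\theta_+\le\tau_R(d)<1/2$. By (2), $s\le I\{m\ge1/2\}\le c$.

**Part 2, sharpness.** Let $R>R_*(d)$. Consider (7) with $(p,y,\rho)=(1/2,y_0,R_*(d))$. By (8), $\Phi=0$. We claim that $y'=d-y_0<u$. For $d\le1/2$ this holds because $y'=0$. For $d>1/2$, we have $u=1/(6-4d)$ and
$$y'/u=1-4(1-d)^2<1.$$
Also $u<1/2$, since $\rho>1$.

Make three successive changes, each small enough to preserve the strict inequalities already obtained.

1. Increase $\rho$, keeping $\rho<R$. This gives $\Phi<0$.
2. Decrease $y$. This gives $y'>0$, and hence $\mathbb E[Y/U]=q+py'/u>1/2$.
3. Increase $p$ above $1/2$.

The result is an $(R,d)$-triple. Lemma 4 gives a label with $m>1/2$ both on $\{s=1\}$ and on a set $T\subset\{s=0\}$ of positive measure. Every maximizer of Accuracy contains both sets. ∎

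### A.7 Proof of Theorem 5

**Part 1, construction.** Choose $k\in(b^2,\min K)$, and choose $x_*$ with $q\doteq\nu([a,x_*])\in(0,1)$. Let $\phi\ge0$ be a smooth function on $[0,1]$ whose zero set is $K$. Such a function is obtained by summing suitably scaled bumps on the complementary intervals. Put
$$H(w)=\int_{(x_*,b]}\frac{1-w}{w+y}\,\nu(dy).$$
For $x\in[a,b]$, $w\in[k,1]$ and small $\epsilon>0$, define
$$M_x(w)=\frac{x(w+x)}{1+x}+\begin{cases}-\epsilon(1-w),&x>x_*,\\[1mm] \dfrac\epsilon q\,(w+x)\big[H(w)-\epsilon(\phi(w)-\phi(1))\big],&x\le x_*.\end{cases}$$
Extend $M_x$ linearly to $[0,k]$, with $M_x(0)=0$. Note that $M_x(1)=x$.

**Part 2, feasibility.** For $x>x_*$, the function $M_x$ is affine on $[k,1]$. For $x\le x_*$,
$$\partial_w^2[(w+x)H(w)]=\int_{(x_*,b]}\frac{2(x-y)(1+y)}{(w+y)^3}\,\nu(dy)\le-\int_{(x_*,b]}\frac{2(y-x_*)}{(1+y)^2}\,\nu(dy)<0.$$
This bound is uniform in $x$ and $w$, while the term containing $\phi$ is of order $\epsilon^2$. Hence every $M_x$ is concave on $[k,1]$ for small $\epsilon$.

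At $\epsilon=0$, the slopes on $[0,k]$ and $[k,1]$ satisfy
$$1>\frac{x(k+x)}{k(1+x)}>\frac x{1+x}>0.$$
The gaps are uniform in $x$, because $x\ge a>0$ and $x^2\le b^2<k$. The perturbation changes the slopes by $\mathcal O(\epsilon)$. Thus, for small $\epsilon$, every $M_x$ is concave on $[0,1]$ with slopes in $[0,1]$.

For $V\sim\nu$, it follows that $L=M_V'(\pi_1)$ is a label of volume $V$ that is non-increasing in $\pi_1$.

**Part 3, optimal volumes.** The best score at volume $w$ is $\mathrm{ED}_L(s_w)=2\mathbb E[M_V(w)/(w+V)]$. It increases strictly on $[0,k]$. On $[k,1]$, the terms of order $\epsilon$ cancel, and it equals
$$\mathbb E\Big[\frac{2V}{1+V}\Big]-2\epsilon^2(\phi(w)-\phi(1)).$$
Its set of maximizers is exactly $K$. ∎

### A.8 Proof of Theorem 6

The necessity argument for (3) applies unchanged, and it shows that $d>0$ and hence $v>0$. For (2), fix a voxel with volume $h$ and label value $B$. Let $X=\int sL\,d\lambda$ and $Y=X/(v+V)$.

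**Part 1, excluded voxels.** If $s=0$ on the voxel, adding it changes the score by
$$2h\,\mathbb E\Big[\frac{B-Y}{v+h+V}\Big]\le0.$$
Put $U=(v+h/2)/(v+h+V)$. Then
$$Y\le\frac{\min\{v,V\}}{v+V}\le\frac{\min\{v,V\}+h/2}{v+V+h}=\min\{U,1-U\}.$$
Also $x=(V+h/2)/(v+h/2)$ varies by a factor of at most $R$. We have an $(R,d)$-triple with $\Phi\le0$, so Lemma 2(a) gives $\mathbb E[B]\le\theta_+$.

**Part 2, included voxels.** Suppose $s=1$ on the voxel. If $v=h$, then $\mathrm D_L(s)\le B$, so $\mathbb E[B]\ge d$. This suffices because $\theta_-\le d/2$.

If $v>h$, removing the voxel lowers the score by
$$2h\,\mathbb E\Big[\frac{B-Y}{v-h+V}\Big]\ge0.$$
Put $U=(v-h)/(v-h+V)$, so that $x=V/(v-h)$. We have $Y\le\min\{1/2,1-U\}$. On $\{B=0\}$ we have $X\le v-h$, and hence $Y\le U$. Lemma 2(b), with its weaker hypothesis, gives $\mathbb E[B]\ge\theta_-$.

Together, the two parts prove (2). ∎
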